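\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rpos}{\mathbb{R}_{\geq 0}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\ru}{\overline{\rho}}
\newcommand{\rl}{\underline{\rho}}
\newcommand{\ra}{\rho_{\alpha}}
\newcommand{\ea}{e_{\alpha}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf A Short Stability Proof for Low-Complexity Control under Generalized Time-Varying Output Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehdifar, Lindemann, Bechlioulis and Dimarogonas proposed a model-free controller that enforces coupled time-varying output constraints on uncertain high-order MIMO systems through one consolidating constraint. This paper analyzes that controller with a single differential inequality, which serves every stage of the recursion. Under the original hypotheses, which include uniform coercivity and invexity, we prove that the solution is global, meets the consolidating constraint at all times, and has bounded signals on every bounded interval. The same argument shows that the signals are bounded on the infinite horizon if and only if the constraint margin and the constraint gradient do not become arbitrarily small together. The original proof also uses this condition, but it does not follow from the stated hypotheses: we give a scalar example that satisfies all of them and has an unbounded input. The condition is automatic for concave, time-invariant or periodic constraints.
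\end{abstract}

\section{Introduction}

Funnel Control (FC) \cite{IRS02,BIR21} and Prescribed Performance Control (PPC) \cite{BR08,BR14} keep the tracking error of an uncertain nonlinear system between time-varying bounds by means of a closed-form feedback. Building on \cite{LD21} and on their first-order design \cite{MLBD23}, Mehdifar, Lindemann, Bechlioulis and Dimarogonas \cite{MLBD} extended low-complexity PPC to coupled output constraints. They merge the constraints into one scalar inequality, enforce it with a gradient-based virtual control, and pass that control down to the input through a chain of funnels. Their main result \cite[Theorem 1]{MLBD} asserts that the scalar inequality always holds and that all closed-loop signals are bounded.

The proof in \cite[Appendix D]{MLBD}, the only one known to us, follows the three-phase scheme of \cite{BR14}. It rewrites the closed loop as an augmented system on a time-invariant domain. It then carries out one Lyapunov analysis for the first stage and another for the funnel stages, and differentiates the virtual controls explicitly to move from each stage to the next.

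Related controllers have been analyzed in other ways. Tracking funnels are treated by contradiction in \cite{ZY19,MJ23}. For relative degree one, PPC is interpreted through reciprocal barrier functions in \cite{Nam24}. Model-free barrier functions for higher-order tracking are built in \cite{Lan26} from a recursion that starts with the zero signal. The sequel \cite{MBD25} to \cite{MLBD} handles hard and soft constraints with a different feedback, which requires the first input matrix to be known.

Our proof rests on two observations. First, the consolidating constraint can be treated as one more funnel, placed around the virtual control $s_0=0$. All stages then obey the same error equation and the same estimate. Second, a stage needs to know only that the preceding virtual controls are bounded and Lipschitz in time. These properties survive smooth composition, so no derivative of a control law has to be computed. What remains is a single induction step, and the only result quoted is the local existence and uniqueness theorem for differential equations. The controller and its barriers are those of \cite{MLBD}, proceeding stage by stage is due to \cite{BR14}, and comparing a large feedback with a bounded drift near the boundary is the classical FC argument \cite{IRS02,BIR21}.

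One part of \cite[Theorem 1]{MLBD} needs a correction. We prove constraint satisfaction for all time, and boundedness on bounded intervals, under the original hypotheses alone. Boundedness on $[0,\infty)$ is false in that generality (Example \ref{ex:counter}). We prove it under a condition that is necessary and sufficient, and that is implied by a gradient bound used in the original proof. Thus the conclusion of \cite[Theorem 1]{MLBD} is obtained in every instance in which it is true.

\textbf{Notations:} We write $\I_i^j=\{i,\ldots,j\}$, $\|\cdot\|$ for the Euclidean and induced norms, $\partial U$ for the boundary of $U$, and $\nabla$ for the gradient in the non-time argument. A map $F(t,\xi)$ is \emph{bounded uniformly in time} if it is bounded on $\Rpos\times K$ for every ball $K$. It is \emph{regular} if it is also Lipschitz on each such set. Numbered items of \cite{MLBD} refer to its extended version.

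\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x_i=f_i(t,\bar x_i)+G_i(t,\bar x_i)\,x_{i+1},\quad i\in\I_1^r,
\end{equation}
where $x_i\in\R^n$, $\bar x_i=(x_1,\ldots,x_i)$, $x=\bar x_r$, and $x_{r+1}\coloneqq u$ is the input. The unknown maps $f_i,G_i$ are piecewise continuous in $t$ and locally Lipschitz in $\bar x_i$. The output $y=h(t,x_1)\in\R^m$ is $\C^1$ in $t$ and $\C^2$ in $x_1$, with Jacobian $J=\partial h/\partial x_1$.

\begin{assumption}\label{as:plant}
The maps $f_i,G_i$ are bounded uniformly in time, and there are constants $\lambda_i>0$ with $v^\top G_i(t,\bar x_i)v\ge\lambda_i\|v\|^2$ for all $t$, $\bar x_i$ and $v$.
\end{assumption}

\begin{assumption}\label{as:output}
The maps $h$, $\partial_t h$, $J$, $\partial_t J$ and $\partial_{x_1}J$ are bounded uniformly in time.
\end{assumption}

The output constraints are $\rl_j(t)<h_j(t,x_1)<\ru_j(t)$, $j\in\I_1^m$. One side of each may be absent, and the bounds that are present are bounded $\C^1$ functions with bounded derivatives. List the corresponding margins $h_j-\rl_j$ and $\ru_j-h_j$ as $\psi_1,\ldots,\psi_N$. For a fixed $\nu>0$, put
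\begin{equation}\label{eq:alpha}
\alpha\coloneqq-\frac1\nu\ln\sum_{l=1}^N\exp(-\nu\psi_l)\ \le\ \min_l\psi_l .
\end{equation}
Thus all output constraints hold wherever $\alpha>0$.

\begin{assumption}\label{as:coercive}
As $\|x_1\|\to\infty$, $\min_l\psi_l(t,x_1)\to-\infty$ uniformly in $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:invex}
For each $t\geq 0$, any critical point of $\alpha(t,\cdot)$ maximizes it globally; that is, $-\alpha(t,\cdot)$ is invex.
\end{assumption}

These are Assumptions 1--5 and 7 of \cite{MLBD}, regrouped. Let $\alpha^*(t)=\max_\xi\alpha(t,\xi)$. As in \cite{MLBD}, fix a bounded $\C^1$ function $\ra$ with bounded derivative such that, for some $\varsigma>0$,
\begin{equation}\label{eq:props}
\alpha^*(t)-\ra(t)\ge\varsigma\ \ \forall t\ge0,\qquad \ra(0)<\alpha(0,x_1(0)).
\end{equation}
With $\ea(t,\xi)\coloneqq\alpha(t,\xi)-\ra(t)$, the \emph{consolidating constraint} reads
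\begin{equation}\label{eq:constraint}
\ea(t,x_1(t))>0,\quad\forall t\ge0 .
\end{equation}

\textbf{Objective:} Prove that the controller of \cite{MLBD} achieves \eqref{eq:constraint}, and determine when its signals are bounded.

\section{Main Results}

We first write all stages of the controller in one form, and then state the stability theorem.

\subsection{One Formula for All Stages}
\label{sec:controller}

Choose constants $\upsilon,k_1,\ldots,k_r>0$. Each stage has a map $Z_i(t,\xi)$, $\xi\in\R^n$, an open set $U_i$, and a barrier $B_i:U_i\to\Rpos$.

\textbf{Stage 1.} Let $U_1=(0,\infty)$ and
\[
Z_1(t,\xi)=\ea(t,\xi),\qquad B_1(z)=\tfrac12\ln^2(z/\upsilon).
\]

\textbf{Stage $i$ ($2\le i\le r$).} Let $\Theta_i(t)$ be diagonal with entries $\vartheta_{i,j}(t)=(\vartheta^0_{i,j}-\vartheta^\infty_{i,j})\exp(-l_{i,j}t)+\vartheta^\infty_{i,j}$, where all parameters are positive. Let $U_i=(-1,1)^n$ and
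\[
Z_i(t,\xi)=\Theta_i^{-1}(t)\,\xi,\qquad B_i(z)=\frac12\sum_{j=1}^n\ln^2\frac{1+z_j}{1-z_j}.
\]

Put $A_i=\partial Z_i/\partial\xi$. Starting from $s_0=0$, define for $i\in\I_1^r$
\begin{equation}\label{eq:control}
\begin{aligned}
e_i&=x_i-s_{i-1},\qquad z_i=Z_i(t,e_i),\\
s_i&=-k_i\,A_i(t,e_i)^\top\nabla B_i(z_i),
\end{aligned}
\end{equation}
and apply $u=s_r$. The recursion is defined on the set
\[
\D=\{(t,x): z_i\in U_i,\ i\in\I_1^r\},
\]
which is relatively open in $\Rpos\times\R^{nr}$. The widths are chosen successively with $\vartheta_{i,j}^0>|e_{i,j}(0)|$. Together with \eqref{eq:props}, this gives $(0,x(0))\in\D$.

The transformed errors of \cite{MLBD} are $\varepsilon_\alpha=\ln(z_1/\upsilon)$ and $\varepsilon_{i,j}=\ln\frac{1+z_{i,j}}{1-z_{i,j}}$. In their terms,
\[
\nabla B_1(z_1)=\frac{\varepsilon_\alpha}{z_1},\qquad
\big(\nabla B_i(z_i)\big)_j=\frac{2\varepsilon_{i,j}}{1-z_{i,j}^2}\quad(i\ge2).
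\]
Since $A_1=\nabla\alpha^\top$ and $A_i=\Theta_i^{-1}$ for $i\ge2$, \eqref{eq:control} is exactly the controller of \cite[Section III-D]{MLBD}. The formulas also show that
\begin{equation}\label{eq:barrier}
B_i(z)\to\infty,\ \ \|\nabla B_i(z)\|\to\infty\ \text{ as }\dist(z,\partial U_i)\to0 .
\end{equation}
By the \emph{closed-loop signals} we mean the states $x_i$, the errors $e_i$, the controls $s_i$ (including $u$), and the transformed errors.

\subsection{Stability Analysis}

Define
\[
\gamma(t,\xi)\coloneqq \ea(t,\xi)+\|\nabla\alpha(t,\xi)\|,\qquad
\Ss\coloneqq\{(t,\xi):\ea\ge0\}.
\]
On $\Ss$, the value of $\gamma$ is small only if the margin is nearly exhausted and $\alpha$ is nearly flat.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:plant}--\ref{as:invex} hold, and choose $\ra$ and the controller as in Sections \ref{sec:problem} and \ref{sec:controller}.
\begin{itemize}
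\item[(a)] The closed loop \eqref{eq:plant}, \eqref{eq:control} has a unique solution on $[0,\infty)$. It satisfies \eqref{eq:constraint} and $|e_{i,j}(t)|<\vartheta_{i,j}(t)$ for all $i\ge2$, $j$ and $t$. The state $x_1$ is bounded on $[0,\infty)$, and all closed-loop signals are bounded on bounded intervals.
\item[(b)] All closed-loop signals are bounded on $[0,\infty)$ if and only if
\begin{equation}\label{eq:nondeg}
\inf_{t\ge0}\gamma(t,x_1(t))>0 .
\end{equation}
In particular, they are bounded whenever $\inf_{\Ss}\gamma>0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The whole argument is in Appendix \ref{app:main}.
\end{IEEEproof}

\begin{remark}\label{rem:gap}
Case (1.b) of \cite[Appendix D]{MLBD} takes a constant $\epsilon_\alpha>0$ such that $\|\nabla\alpha\|\ge\epsilon_\alpha$ whenever $0<\ea<\varsigma/2$. This gives $\gamma\ge\min\{\varsigma/2,\epsilon_\alpha\}$ along the solution, so \eqref{eq:nondeg} asks for no more than that proof uses. The constant is attributed there to the continuity of $\nabla\alpha$, which supplies it only on bounded time intervals.
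\end{remark}

\begin{remark}
The proof of (a), and of sufficiency in (b), uses nothing about the barriers except $B_i\in\C^2(U_i)$ and \eqref{eq:barrier}. It therefore also applies to other choices, such as $B_1(z)=1/z$.
\end{remark}

\section{Dealing with Flattening Constraints}

This section concerns condition \eqref{eq:nondeg} and is not used in the proof of Theorem \ref{th:main}. In common situations, the condition can be read off from the constraints alone.

\begin{lemma}\label{lem:auto}
Under the hypotheses of Theorem \ref{th:main}, $\inf_{\Ss}\gamma>0$ in each of the following cases:
\begin{itemize}
\item[(I)] Every $\psi_l(t,\cdot)$ is concave for all $t\ge0$.
\item[(II)] We have $\alpha(t,\xi)=a(\omega(t),\xi)$, where $\omega(t)$ lies in a compact metric space $W$, the maps $a$ and $\nabla_\xi a$ are continuous, and $-a(\omega,\cdot)$ is invex for every $\omega\in W$.
\end{itemize}
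\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{app:auto}.
\end{IEEEproof}

Case (I) covers Example 1 and both simulation studies of \cite{MLBD}. Case (II) covers time-invariant and periodic $\alpha$, with $W$ a point or a circle. It also covers Examples 2 and 3 of \cite{MLBD}. There $\omega$ collects the bounded coefficients and funnel boundaries, and each $a(\omega,\cdot)$ is a concave function composed with a diffeomorphism. In all these cases the full conclusion of \cite[Theorem 1]{MLBD} follows.

In general, however, $\alpha(t,\cdot)$ can acquire a stationary inflection point in the limit $t\to\infty$, and the state may have to cross it ever faster.

\begin{example}\label{ex:counter}
Let $n=m=r=1$, $\dot x=-1+u$ and $x(0)=0$. Impose the single constraint $h(t,x)>\rl(t)$, where
\begin{align*}
h(t,x)&=4x^3-3x^4+\exp(-t)(2x-x^2),\\
\rl(t)&=\tfrac32\sin t-1,
\end{align*}
and take $\ra\equiv0$, $k_1=\upsilon=1$. Then $\alpha=h-\rl$, and Assumptions \ref{as:plant}--\ref{as:coercive} hold by inspection. The gradient
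\[
\nabla\alpha=\big(12x^2+2\exp(-t)\big)(1-x)
\]
vanishes only at the global maximizer $x=1$, so Assumption \ref{as:invex} holds. Finally, $\alpha^*(t)\ge1/2$ and $\alpha(0,0)=1$ give \eqref{eq:props}. Thus every hypothesis of \cite[Theorem 1]{MLBD} is met.
\end{example}

\begin{theorem}\label{th:counter}
In Example \ref{ex:counter}, the input $u$ is unbounded on $[0,\infty)$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{app:counter}.
\end{IEEEproof}

\section{Conclusions}

Treating the consolidating constraint as one more funnel reduces the analysis of the controller in \cite{MLBD} to one induction step. Under the original hypotheses, the consolidating constraint holds for all time. Boundedness on the infinite horizon is equivalent to \eqref{eq:nondeg}, which can fail in general but holds for concave, time-invariant or periodic constraints. It would be useful to know whether the same reduction simplifies the hard and soft constraint design of \cite{MBD25}.

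\begin{thebibliography}{99}

\bibitem{IRS02} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, pp. 471--493, 2002.

\bibitem{BIR21} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Systems}, vol. 33, no. 1, pp. 151--194, 2021.

\bibitem{BR08} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 9, pp. 2090--2099, 2008.

\bibitem{BR14} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol. 50, no. 4, pp. 1217--1226, 2014.

\bibitem{LD21} L. Lindemann and D. V. Dimarogonas, ``Funnel control for fully actuated systems under a fragment of signal temporal logic specifications,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol. 39, 100973, 2021.

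\bibitem{MLBD23} F. Mehdifar, L. Lindemann, C. P. Bechlioulis, and D. V. Dimarogonas, ``Control of nonlinear systems under multiple time-varying output constraints: A single funnel approach,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023. arXiv:2307.06465.

\bibitem{MLBD} F. Mehdifar, L. Lindemann, C. P. Bechlioulis, and D. V. Dimarogonas, ``Low-complexity control for a class of uncertain MIMO nonlinear systems under generalized time-varying output constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 70, no. 7, pp. 4270--4285, 2025. Extended version: arXiv:2401.03997.

\bibitem{ZY19} J.-X. Zhang and G.-H. Yang, ``Low-complexity tracking control of strict-feedback systems with unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 12, pp. 5175--5182, 2019.

\bibitem{MJ23} P. K. Mishra and P. Jagtap, ``Approximation-free control for unknown systems with performance and input constraints,'' arXiv:2304.11198, 2023.

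\bibitem{Nam24} R. Namerikawa, A. Wiltz, F. Mehdifar, T. Namerikawa, and D. V. Dimarogonas, ``On the equivalence between prescribed performance control and control barrier functions,'' in \emph{Proc. American Control Conf.}, pp. 2458--2463, 2024.

\bibitem{Lan26} L. Lanza, J. K\"ohler, D. Dennst\"adt, T. Berger, and K. Worthmann, ``A model-free approach to control barrier functions for higher-order systems,'' arXiv:2606.04790, 2026.

\bibitem{MBD25} F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, ``Robust closed-form control for MIMO nonlinear systems under generalized conflicting time-varying hard and soft constraints,'' arXiv:2510.11393, 2025.

\bibitem{Kha02} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

By Assumption \ref{as:output}, $h$ and $J$ are regular. So are the constraint bounds, $\ra$, and $1/\vartheta_{i,j}$. The maps $Z_i$ and $A_i$ are everywhere smooth functions of these and of $\xi$, so they are regular too. Each $Z_i$ is differentiable, since $\partial_tZ_i$ exists and $A_i$ is continuous.

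A differential equation that is piecewise continuous in $t$ and locally Lipschitz in $x$ has a unique local solution from each initial point \cite[Theorem 3.1]{Kha02}. Hence the closed loop has a unique maximal solution in $\D$, defined on some $[0,\tau)$. Along it every $e_i$ is bounded: $e_1=x_1$ by $\alpha>\ra$, \eqref{eq:alpha} and Assumption \ref{as:coercive}, and the others by their funnels. By regularity, $z_i$, $A_i$ and $\partial_tZ_i$ are bounded along it as well.

\medskip
\textbf{\textit{Claim.}} \emph{If $\gamma(t,x_1(t))\ge2\delta>0$ on $[0,\tau)$, then each $z_i$ stays in a compact subset of $U_i$, and each $e_i$ and $s_i$ is bounded and Lipschitz on $[0,\tau)$.}
\medskip

Fix $i\in\I_1^r$ and assume the claim for all smaller indices; recall that $s_0=0$. With $e_{r+1}\coloneqq0$ we have $x_{i+1}=s_i+e_{i+1}$, so almost everywhere
\begin{equation}\label{eq:error}
\dot e_i=G_is_i+w_i,\qquad w_i\coloneqq f_i+G_ie_{i+1}-\dot s_{i-1}.
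\end{equation}
The states $x_j=e_j+s_{j-1}$, $j\le i$, are bounded, and so is $\dot s_{i-1}$. By Assumption \ref{as:plant}, $G_i$ and $w_i$ are bounded. Put $V=B_i(z_i)$ and $p=\nabla B_i(z_i)$. Then $V$ is locally Lipschitz in $t$ and, for some constant $M$, almost everywhere
\begin{equation}\label{eq:key}
\begin{aligned}
\dot V&=p^\top(\partial_tZ_i+A_iw_i)-k_i(A_i^\top p)^\top G_i(A_i^\top p)\\
&\le M\|p\|-k_i\lambda_i\|A_i^\top p\|^2 .
\end{aligned}
\end{equation}

When $\dist(z_i,\partial U_i)<\delta$, we have $\|A_i^\top p\|\ge c\|p\|$ with a constant $c>0$. Indeed, $c=\delta$ works for $i=1$ because $z_1+\|A_1\|=\gamma\ge2\delta$, and $c=1/\sup_t\|\Theta_i(t)\|$ works for $i\ge2$. By \eqref{eq:barrier} and \eqref{eq:key}, there is therefore an $\eta>0$ such that $\dot V<0$ at almost every time with $\dist(z_i,\partial U_i)<\eta$. At times with $\dist(z_i,\partial U_i)\ge\eta$, the bounded signal $z_i$ lies in a fixed compact subset of $U_i$, so $V$ is at most some constant $\bar V$. Thus $V$ decreases whenever it exceeds $\bar V$, and $V\le\max\{V(0),\bar V\}$.

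By \eqref{eq:barrier} again, $z_i$ stays in a compact subset of $U_i$. On that set $\nabla B_i$ is bounded and Lipschitz. Hence $s_i$ is bounded, and \eqref{eq:error} shows that $e_i$ is Lipschitz. By regularity $z_i$ and $A_i(t,e_i)$ are then Lipschitz in time, and so is $s_i=-k_iA_i^\top\nabla B_i(z_i)$. This proves the claim.

\medskip
\textbf{\textit{Part (a).}} The continuous function $\gamma$ is positive on $\Ss$, because $\nabla\alpha=0$ implies $\ea=\alpha^*-\ra\ge\varsigma$ by Assumption \ref{as:invex}. Suppose that $\tau<\infty$. The set $\Ss\cap([0,\tau]\times\R^n)$ is compact by Assumption \ref{as:coercive}, so $\gamma$ has a positive minimum on it and the claim applies. Then $x$ is Lipschitz and has a limit $x(\tau)$, and each $z_i$ has its limit in $U_i$. Passing to the limit in \eqref{eq:control} for $i=1,\ldots,r$ gives $(\tau,x(\tau))\in\D$. The solution can thus be continued, contrary to maximality.

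Hence $\tau=\infty$. The solution remains in $\D$, which is \eqref{eq:constraint} together with the funnel bounds. All closed-loop signals are continuous, so they are bounded on bounded intervals.

\medskip
\textbf{\textit{Part (b).}} If \eqref{eq:nondeg} holds, the claim with $\tau=\infty$ bounds all closed-loop signals. Conversely, if $\varepsilon_\alpha$ is bounded, then $\gamma\ge\ea=\upsilon\exp(\varepsilon_\alpha)$ is bounded away from zero. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:auto}}
\label{app:auto}

By Assumption \ref{as:coercive}, there is an $R$ with $\|\xi\|\le R$ on $\Ss$. Let $\xi^*(t)$ maximize $\alpha(t,\cdot)$. By \eqref{eq:props}, $(t,\xi^*(t))\in\Ss$.

\textbf{Case I:} Log-sum-exp is convex and increasing in each argument, so $\alpha(t,\cdot)$ is concave. For $(t,\xi)\in\Ss$, the tangent inequality gives
\[
\varsigma\le\ea(t,\xi^*(t))\le\ea(t,\xi)+2R\,\|\nabla\alpha(t,\xi)\|.
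\]
Hence $\gamma\ge\varsigma/\max\{1,2R\}$ on $\Ss$.

\textbf{Case II:} Suppose that $(t_k,\xi_k)\in\Ss$ and $\gamma(t_k,\xi_k)\to0$. Along a subsequence, $(\omega(t_k),\xi_k,\xi^*(t_k))$ converges to some $(\omega,\xi,\xi^*)$. Then $\nabla_\xi a(\omega,\xi)=0$. On the other hand,
\[
\alpha(t_k,\xi^*(t_k))-\alpha(t_k,\xi_k)\ge\varsigma-\ea(t_k,\xi_k)
\]
yields $a(\omega,\xi^*)\ge a(\omega,\xi)+\varsigma$. This contradicts invexity. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:counter}}
\label{app:counter}

By Theorem \ref{th:main}(a), the solution is global with $\alpha>0$. It is $\C^1$, and $u=\nabla\alpha\,\ln(1/\alpha)/\alpha$. Since $\dot x=-1$ at $x=1$, we have $x<1$ throughout.

We first show that $x$ crosses zero upward infinitely often. On the interval $[(2k-1)\pi,2k\pi]$, $k\ge1$, we have $\rl\le-1$. There, $x\in[0,1)$ implies $h\ge0$, hence $\alpha\ge1$, $u\le0$ and $\dot x\le-1$. The interval has length $\pi>1$, so $x$ is negative somewhere in it. At $t=2k\pi+\pi/2$ the constraint gives $h>1/2$, which forces $x>0$. Thus there are times $t_k\to\infty$ with $x(t_k)=0$ and $\dot x(t_k)\ge0$.

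Put $a_k=\alpha(t_k,0)=-\rl(t_k)>0$. Then
\[
1\le u(t_k)=2\exp(-t_k)\,\ln(1/a_k)/a_k,
\]
so $a_k\to0$. Along a subsequence, $t_k$ therefore converges modulo $2\pi$ to a zero $t_*$ of $\rl$.

Suppose that $u$ is bounded, so that $|\dot x|\le L$ for some $L$. For fixed $\theta\in\R$ and large $k$ we have $|x(t_k+\theta)|\le L|\theta|$, and the constraint gives
\[
\rl(t_k+\theta)<4L^3|\theta|^3+\exp(-t_k-\theta).
\]
In the limit, $\rl(t_*+\theta)\le4L^3|\theta|^3$ for every $\theta\in\R$. Since $\rl(t_*)=0$, this forces $\dot{\rl}(t_*)=0$. But all zeros of $\frac32\sin t-1$ are simple, a contradiction. \hfill$\blacksquare$

\end{document}
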